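\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gain}{gain}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Individual Fairness Beyond the Logarithmic Barrier:\\
An $O(\log\log n)$-Approximation for Optimal\\ Probabilistic Tree Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random tree represents a metric in an individually fair way if it contracts no distance and has small expected stretch on pairs of similar individuals. Expected stretch $O(\log n)$ is always achievable, but a given metric may admit much less. We give a polynomial time algorithm that comes within a factor $O(\log\log n)$ of the best distribution over trees, for every metric and every set of protected pairs. Protecting all pairs yields an $O(\log\log n)$-approximation for the optimal probabilistic tree embedding. We obtain the same ratio for the metric optimum communication spanning tree problem. To our knowledge, the best previous ratio for both problems was the $O(\log n)$ implied by the theorem of Fakcharoenphol, Rao and Talwar. The algorithm computes a hierarchical clustering whose cluster centers are nearly straight curves. The main step shows that polynomially many curves, read off from maximum flows, suffice.
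\end{abstract}

\section{Introduction}

Hierarchical clustering summarizes the distances in a data set by a tree \cite{johnson}. Individual fairness asks that such a summary keep similar individuals close \cite{dwork}. Maity and Das \cite{md} formalize this for a metric space $(V,d)$ on $n$ points. The tree distance must dominate $d$, and on $k$-nearest neighbors it may exceed $d$ by at most a factor $\alpha$, called the \emph{slack}. The basic questions are how much slack a given data set needs, and whether that slack can be attained efficiently.

For a single dendrogram the least slack can be computed exactly \cite{fkw}, but it can be very large. Take $n$ equally spaced points on a line and $k=2$. The ultrametric inequality forces some consecutive pair to be stretched by a factor of at least $n-1$. In particular, the $O(\log n)$ bound that \cite{md} derives from the embedding of Fakcharoenphol, Rao and Talwar (FRT) \cite{frt} holds only in expectation. We therefore measure fairness in expectation over a random tree, in keeping with the randomized definition of \cite{dwork}.

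The best random \emph{dendrogram} can be approximated within a constant factor \cite{mst}. However, random dendrograms still need slack $\Omega(\log n)$ on the line: for each integer $j\ge0$, at least $n/(j+1)-1$ consecutive pairs merge above height $j$. A tree with unrestricted edge lengths has slack $1$ there. So no algorithm that outputs dendrograms can come within $o(\log n)$ of the best random tree. To our knowledge, no other algorithm was known to do so either.

The same barrier appears in the dual problem. Given weights $r$ on pairs, the \emph{optimum communication spanning tree} problem of Hu \cite{hu} asks for a tree minimizing the $r$-weighted sum of distances. For general metrics and weights, the best ratio we know of is again the $O(\log n)$ of FRT.

We improve both ratios exponentially. Section~\ref{sec:theory} studies hierarchies in which a cluster at scale $R$ may be long, provided that it lies within distance $O(R)$ of a nearly straight set, which we call a \emph{spine}. Theorem~\ref{thm:structure} shows that these hierarchies capture the optimal tree up to a factor $O(\log\log n)$. A metric can contain exponentially many spines, but the theorem needs only an explicit polynomial catalogue. The reason is max-flow min-cut duality. Either a long cluster can be cut cheaply, or a large flow runs along it, and then a typical flow path traces its shape. Section~\ref{sec:alg} optimizes over these hierarchies by rounding a linear program.

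Our contributions are the following.
\begin{itemize}
\item We approximate the least expected slack within a factor $O(\log\log n)$, for every $k$ and more generally for any list of nonnegative linear constraints on tree distances (Theorem~\ref{thm:fair}). This includes the optimal probabilistic tree embedding.
\item We give an $O(\log\log n)$-approximation for the metric optimum communication spanning tree problem with arbitrary weights (Theorem~\ref{thm:ocst}).
\item We characterize the optimal tree cost, up to the same factor, by hierarchical clusterings around polynomially many spines (Theorem~\ref{thm:structure}).
\end{itemize}

\section{Related Work}

\paragraph{Individual fairness and clustering.}
Dwork et al.\ \cite{dwork} optimize a loss over randomized maps subject to Lipschitz constraints. Theorem~\ref{thm:fair} approximately solves the analogous problem for trees. Our domination and neighborhood constraints come from \cite{md}, which proposes approximation algorithms and other multi scale representations as future work. A different notion of individual fairness, for flat clustering, is studied in \cite{mv}.

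\paragraph{Tree embeddings and communication trees.}
Probabilistic tree embeddings originate in \cite{akpw,bartal}. The optimal worst case bound is $\Theta(\log n)$ \cite{frt}; see \cite{an,haj} for spanning trees of graphs. The duality with communication trees is due to \cite{akpw} and was made algorithmic in \cite{ccggp}. Polylogarithmic approximations for communication trees appear in \cite{pr,wu}. The case of uniform weights is NP-hard and has an approximation scheme \cite{wu}. Minimizing the maximum stretch of one tree \cite{bis,deberg}, or its total additive error \cite{cdkpt}, are different problems.

\paragraph{Hierarchical clustering by labeling.}
The closest work is that of Munagala, Sankar and Taylor \cite{mst}, who approximate the optimal random ultrametric through metric labeling. Krauthgamer and Roughgarden \cite{kr} treat a single scale. Both build on the rounding of Kleinberg and Tardos \cite{kt}, and so do we. Our labels are curves that persist over many scales, where theirs are points. Clusters grown around paths appear in worst case constructions \cite{an,afgn}. Our analysis also uses heavy paths \cite{st} and stopping time arguments in the spirit of Jones \cite{jones}.

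\section{Problem Setup}

Let $(V,d)$ be a metric space with $n\ge4$ points and rational distances, rescaled so that the smallest distance is $2$. The \emph{scales} are $1,2,4,\dots,H$, where $H$ is the least power of two with $H\ge n\diam V$. Their number is polynomial in the input size. For $a\in V$ write $f_a=d(a,\cdot)$.

\begin{definition}[Dominating Tree]
A dominating tree is a finite tree with nonnegative edge lengths whose vertex set contains $V$ and whose path metric $t$ satisfies $t\ge d$ on $V$. It is a \emph{spanning tree} if its vertex set is $V$ and each edge $xy$ has length $d(x,y)$.
\end{definition}

Gupta \cite{gupta} shows that any tree metric $t$ on $V$ can be converted in polynomial time into a tree with vertex set exactly $V$ and distances between $t$ and $8t$. If $t\ge d$, we can then shorten each edge $xy$ to $d(x,y)$. Thus every dominating tree yields a spanning tree with distances at most $8t$.

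\begin{definition}[Communication Cost]
For nonnegative weights $r$ on pairs and any function $g$ on pairs, let $\cost_r(g)=\sum_e r(e)g(e)$. Let $\OPT(r)$ be the infimum of $\cost_r(t)$ over dominating trees.
\end{definition}

\begin{definition}[Minimal Expected Slack]
For nonzero weight functions $r_1,\dots,r_q$, let
\[
\alpha^\star=\inf_{\mathcal D}\ \max_{j}\ \E_{t\sim\mathcal D}\cost_{r_j}(t),
\]
where $\mathcal D$ ranges over distributions on dominating trees.
\end{definition}

To protect a pair $e$, include the function with value $1/d(e)$ on $e$ and $0$ elsewhere. Protecting $k$-nearest neighbors gives the expected version of the slack of \cite{md}. Protecting all pairs gives the optimal distortion of a probabilistic tree embedding. Budgets of the form $\alpha d(e)+\beta$, and a budget on the objective $\sum_e d(e)t(e)$ of \cite{md}, are expressed in the same way.

\begin{definition}[Labeling]
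A labeling gives each $x\in V$ a label $\ell_R(x)$ at each scale $R$. Every label $\lambda$ has a scale $h(\lambda)$, its \emph{top}. If $\ell_R(x)=\lambda$, we require that $R\le h(\lambda)$ and that $\ell_{R'}(x)=\lambda$ for all scales $R\le R'\le h(\lambda)$. The \emph{separation} $\sep(x,y)$ is the largest $R$ with $\ell_R(x)\ne\ell_R(y)$, or $0$ if there is none.
\end{definition}

As the scale decreases, a point may leave a label at any time, but it can join a label only at that label's top. The function $\sep$ satisfies the ultrametric inequality, so a labeling describes a dendrogram.

\begin{definition}[Spine Labeling]
A nonempty set $A\subseteq V$ is a \emph{spine} if, for some $a\in V$,
\begin{equation}\label{eq:spine}
d(x,y)\le 8\,|f_a(x)-f_a(y)|\qquad\forall x,y\in A.
\end{equation}
Let $K=256$. In a \emph{spine labeling}, each label is a pair $(A,h)$ with top $h$, where $A$ is a spine and $\diam A\le Kh$. Moreover, $\ell_R(x)=(A,h)$ implies $d(x,A)\le KR$.
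\end{definition}

\section{Feasibility Theory}\label{sec:theory}

Fix weights $r$, and regard them as capacities on the complete graph on $V$. We write $r(F)$ for the total weight of a set $F$ of pairs.

\begin{definition}[Catalogue]
Consider the at most $n^3$ triples $(a,X,Y)$ in which $X=\{f_a\le u\}$ and $Y=\{f_a\ge v\}$ are nonempty and $u<v$. For each triple fix a maximum flow from $X$ to $Y$. Decompose it into at most $n^2$ simple paths that meet $X\cup Y$ only at their ends. For each such path $Q$, fix an inclusion maximal set $A(Q)$ of its vertices satisfying \eqref{eq:spine} for this $a$. The \emph{catalogue} consists of these sets and all singletons.
\end{definition}

The catalogue has $O(n^5)$ members and can be computed in polynomial time.

\begin{theorem}[Characterization]\label{thm:structure}
Let $\Lambda(r)$ be the minimum of $\cost_r(d+\sep)$ over spine labelings that use only spines from the catalogue. Then
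\[
\Omega(1)\cdot\OPT(r)\le\Lambda(r)\le O(\log\log n)\cdot\OPT(r).
\]
\end{theorem}

The first inequality is Lemma~\ref{lem:tree}. The second follows from Lemmas~\ref{lem:threads} and~\ref{lem:catalogue}, together with $\cost_r(d)\le\OPT(r)$.

\subsection{A Constructive Upper Bound}

\begin{lemma}[Trees from Labelings]\label{lem:tree}
From a spine labeling one can construct in polynomial time a spanning tree with $t(x,y)=O(d(x,y)+\sep(x,y))$ for all $x,y$.
\end{lemma}

\begin{proof}
All vertices of the tree will be copies of points of $V$, and each edge will have the length given by $d$. Domination then follows from the triangle inequality.

Order each spine by $f_a$ and join consecutive points. By \eqref{eq:spine}, distances along this path are at most $8d$. Give all points a common singleton spine at an extra scale $2H$. Each point now has a sequence of distinct labels, with decreasing tops. For every prefix that occurs in these sequences, create a copy of the path of its last spine. Join the first vertex of this copy to the nearest vertex in the copy made for the preceding prefix. Finally, join each $x\in V$ to the nearest vertex in the copy made for its full sequence.

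Let $\sigma=\sep(x,y)$. The sequences of $x$ and $y$ agree through their label at scale $\max(2\sigma,1)$. Let $p_x,p_y$ be the vertices at which the branches leading to $x$ and $y$ leave the corresponding copy.

The later labels of $x$ have distinct tops $h\le\sigma$. The whole spine of such a label is within $2Kh$ of $x$. Also, $x$ is within $2Kh$ of the preceding spine, which it held at scale $2h$. So the connecting edge has length at most $4Kh$, and travel along the spine costs at most $8Kh$. The final edge to $x$ has length at most $K$. Hence $t(x,p_x)\le24K\sigma+K$, and likewise for $y$. Since $t(p_x,p_y)\le8d(p_x,p_y)$,
\[
t(x,y)\le 8d(x,y)+18(24K\sigma+K).
\]
Now use $d(x,y)\ge2$ and pass to a spanning tree.
\end{proof}

\subsection{From Trees to Threads}

For the converse we first build a labeling whose classes are nearly straight, without reference to the catalogue.

\begin{definition}[Thread Labeling]
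Write $S_\lambda(R)=\{x:\ell_R(x)=\lambda\}$. In a \emph{thread labeling}, every label $\lambda$ has an \emph{anchor} $a\in V$ such that, for all scales $R$ and all $x,y\in S_\lambda(R)$,
\begin{equation}\label{eq:thread}
d(a,x)\le4h(\lambda),\qquad d(x,y)\le4\,|f_a(x)-f_a(y)|+36R.
\end{equation}
\end{definition}

We begin with a single path, where only a constant factor is lost.

\begin{lemma}[Threads on a Path]\label{lem:path}
Let $P$ be a path on distinct points of $V$, with edge weights $c\ge0$. Let $h$ be a scale with $\diam P\le2h$. There is a labeling of $P$ on the scales up to $h$, with anchors and with tops at most $h$, such that
\[
d(a,x)\le2h(\lambda),\qquad d(x,y)\le4\,|f_a(x)-f_a(y)|+16R\qquad\forall x,y\in S_\lambda(R),
\]
and $\sum_{g\in P}c(g)\sep(g)=O\big(\sum_{g\in P}c(g)d(g)\big)$.
\end{lemma}

\begin{proof}
By rounding up, we may assume that all weights are powers of two, with zero weights replaced by a sufficiently small power. For $D\ge0$, let $\langle D\rangle$ be the least scale $R$ with $2R\ge D$. Then $\langle D\rangle\le\max(1,D)$.

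\emph{Construction.} We recursively process subpaths $U$, each with a scale $h_U$ such that $\diam U\le2h_U$. We start with $U=P$ and $h_P=h$. Create a label $\lambda_U$ with top $h_U$, anchored at the first vertex $a$ of $U$, and let $f=f_a$. If $U$ is a single vertex, it keeps this label at all remaining scales.

Otherwise let $m(U)$ be the least edge weight in $U$. Removing the edges of that weight splits $U$ into at least two subpaths, called \emph{atoms}. Let $M$ be an atom containing a maximizer of $f$ on $U$. For a subpath $W$, let $\gain(W)$ be the value of $f$ at its last vertex minus the value at its first. The atoms before $M$ are the initial \emph{blocks}. While some union $W$ of two or more consecutive blocks satisfies
\[
\diam W>4\gain(W),
\]
merge it into one block.

The children of $U$ are the final blocks, the atom $M$, and the part after $M$ if it is nonempty. All are proper subpaths. A block $W$ receives $h_W=\langle\diam W\rangle$, and the other children receive $\langle\diam U\rangle$. A vertex of a child $W$ carries $\lambda_U$ at the scales $h_W<R\le h_U$.

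\emph{Geometry.} The bound on $d(a,x)$ is immediate. Suppose $x,y$ carry $\lambda_U$ at scale $R$. If one of them lies in no block, or both lie in the same block, then $d(x,y)\le2R$. Otherwise they lie in two blocks of diameter at most $2R$. The union $W$ of these blocks and those between them was not merged. Hence
\[
d(x,y)\le4\gain(W)\le4\big(|f(x)-f(y)|+4R\big).
\]

\emph{Cost.} Put $C=\sum_gc(g)d(g)$ and $Z=\sum_U m(U)\diam U$, summing over processed subpaths with at least one edge. Let $L(U)$ be the total length of the edges of $U$ that join two children or lie in a child that is an atom. Follow $U$ from $a$ to the maximizer of $f$. Each merged block $W$ gains less than $\frac14\diam W$, so
\[
\tfrac12\diam U\le\max_Uf\le L(U)+\tfrac14\sum_{W\text{ merged child}}\diam W .
\]
A merged child has $m(W)=m(U)$, whereas an atom has a strictly larger least weight. Thus the subpaths $U$ that count a fixed edge $g$ in $L(U)$ have distinct values $m(U)\le c(g)$. This gives $\sum_Um(U)L(U)\le2C$. Multiplying the display by $2m(U)$ and summing yields $Z\le4C+Z/2$, so $Z\le8C$.

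An edge joining children $W,W'$ of $U$ has weight $m(U)$ and separation at most $\max(h_W,h_{W'})$. Each child meets at most two such edges, and every such edge either joins two blocks or meets $M$. Since least weights do not decrease on passing to a child, $\sum_gc(g)\sep(g)\le C+4Z\le33C$.
\end{proof}

The next lemma is the only place where we lose more than a constant.

\begin{lemma}[Threads on a Tree]\label{lem:threads}
There is a thread labeling with $\cost_r(\sep)=O(\log\log n)\cdot\OPT(r)$.
\end{lemma}

\begin{proof}
Take a spanning tree $T$ of cost $O(\OPT(r))$. For an edge $g$ of $T$, let $c(g)$ be the weight of the pairs whose tree path contains $g$. The cost of $T$ equals $\sum_gc(g)d(g)$. By the ultrametric inequality, every labeling satisfies $\cost_r(\sep)\le\sum_gc(g)\sep(g)$. It suffices to bound this last sum.

Root $T$, and let each internal vertex choose a \emph{heavy} child with the most descendants. Extend each maximal path of heavy children upward by one edge, unless it starts at the root. These \emph{heavy paths} partition the edges. Any path from the root uses edges of at most $L=\lfloor\log_2n\rfloor+1$ of them.

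Let $s(g)$ be the length of the heavy path of $g$ from its upper end through $g$. Call $g$ \emph{active} at scale $R$ if $s(g)>R/L$. The inactive edges on any path from the root have total length at most $R$.

\emph{Clusters.} We maintain a partition of $T$ into connected clusters. The \emph{core} of a cluster starts at its highest vertex and follows heavy children for as long as it stays in the cluster. Let $\pi(x)$ be the lowest ancestor of $x$ in the core of its cluster, possibly $x$ itself.

At scale $H$ there is one cluster, with top $H$. At each smaller scale $R$, draw $\theta$ uniformly from $(0,R]$. Let $\delta(x)$ be the total length of the active edges between $x$ and $\pi(x)$. Within each cluster, delete the edge from a parent $x$ to a child $y$ if $(\delta(x),\delta(y)]$ meets $\theta+R\mathbb Z$. The component containing the core keeps the identity of the cluster. The other components become new clusters with top $R$.

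Core edges are never deleted, so $\pi(x)$ is constant while $x$ stays in a cluster. After this step $d(x,\pi(x))\le2R$ for every $x$, and each new core has diameter at most $2R$. Indeed, active and inactive edges each contribute at most $R$.

\emph{Deletions.} An edge $g$ is deleted at scale $R$ with probability at most $d(g)/R$, and only if $R<Ls(g)$. We claim that after any scale $R\le s(g)/2$, the edge $g$ is deleted or belongs to a core.

Suppose not. Then no edge above $g$ on its heavy path has been deleted, and that path is not the one that follows heavy children from the root. Otherwise $g$ would be in a core. So the initial segment of the heavy path through $g$ lies in one cluster. It begins with an edge to a non-heavy child, and therefore contains no core edge. Its active length is at least $s(g)-R/L\ge R$, so one of its edges was deleted at scale $R$. This is a contradiction.

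Thus $g$ can be deleted only at scales in $(s(g)/4,\,Ls(g))$. There are $O(\log L)$ of these. The expected scale at which $g$ is deleted, counted as $0$ if it never is, is therefore $O(\log L)\,d(g)$.

\emph{Labels.} Apply Lemma~\ref{lem:path} to each core, with weights $c$ and with $h$ the top of its cluster. Use distinct labels for distinct cores. At scale $R$, give $x$ the label of $\pi(x)$. This is a labeling, and $d(x,\pi(x))\le2R$ turns the bounds of Lemma~\ref{lem:path} into \eqref{eq:thread}.

The two ends of a non-core edge inside a cluster have the same image under $\pi$. So a deleted edge has separation at most its deletion scale, a core edge has the separation given by Lemma~\ref{lem:path}, and any other edge has separation $0$. The cores are disjoint. Hence
\[
\E\sum_gc(g)\sep(g)=O(\log L)\sum_gc(g)d(g),
\]
and some outcome meets this bound.
\end{proof}

\subsection{Sufficiency of the Catalogue}

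\begin{lemma}[Flow Paths Suffice]\label{lem:catalogue}
For every thread labeling, with separation $\sep$, there is a spine labeling from the catalogue whose separation $\sep'$ satisfies $\cost_r(\sep')=O(\cost_r(d+\sep))$.
\end{lemma}

\begin{proof}
We replace each label $\lambda$ separately. Its points will follow a spine taken from a random flow path. Where that spine strays too far, we cut out the nearby points and give them a new spine.

Fix $\lambda$, with anchor $a$ and top $h$. Write $f=f_a$ and $S(R)=S_\lambda(R)$, with $S(R)=\emptyset$ for all powers of two $R>h$. A point that leaves $\lambda$ joins its next label at that label's top. So \eqref{eq:thread} gives the following fact.
\begin{quote}
(E) If $R\ge2$ and $y\in S(R)\setminus S(R/2)$, then the points sharing the label of $y$ at scale $R/2$ form a set of diameter at most $4R$.
\end{quote}

An \emph{interval} will mean a set $J=[iR,(i+1)R)$, where $i\in\mathbb Z$ and $R=|J|\ge1$ is a power of two. Write $mJ$ for its concentric dilation by $m$, and $J^*$ for the interval of length $4|J|$ containing $J$.

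Let $B(J)$ be the set of pairs $e$ such that $\max(d(e),\sep(e))\ge|J|/2$, and some endpoint of $e$ lies in $S(|J|)$ and has $f$-value within $14|J|$ of $J$. Put
\[
X_\lambda=\sum_J|J|\,r(B(J)).
\]
At each scale, an endpoint has one label and is close enough to at most $30$ intervals. Summing a geometric series for each pair gives
\begin{equation}\label{eq:budget}
\sum_\lambda X_\lambda=O(\cost_r(d+\sep)).
\end{equation}
We will replace $\lambda$ at cost $O(X_\lambda)$.

\paragraph{Step 1: Flow values vary little.}
A \emph{crossing} of $J$ is a path in $S(|J|)$, with edges of length at most $|J|$, whose first vertex has $f\le\inf5J$, whose last vertex has $f\ge\sup5J$, and whose other vertices have values strictly in between. Let $w(J)$ be the maximum value of a fractional packing of crossings under the capacities $r$. We have $w(J)=0$ if $|J|=1$, because distances are at least $2$. We also have $w(J)=0$ if $|J|\ge h$, by \eqref{eq:thread}. Only finitely many values $w(J)$ are nonzero.

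Call $J$ a \emph{successor} of $I$ if $|J|=|I|/2$ and $J\subseteq3I$. Then $5J\subseteq5I$. Suppose a crossing of $I$ avoids $B(I)$. Its edges are then shorter than $|I|/2$, and all its vertices have the same label at scale $|I|/2$. Its diameter is at least $5|I|$, so by (E) that label is $\lambda$. It therefore contains a crossing of each successor $J$. Thus $w(J)\ge w(I)-r(B(I))$, which implies
\[
|w(J)-w(I)|\le w(J)-w(I)+2r(B(I)).
\]
Multiply by $|J|$ and sum over all successor pairs $(I,J)$. Each interval is a successor of three intervals, and each interval of length at least $2$ has six successors. So the terms $w(J)-w(I)$ cancel in total, leaving
\begin{equation}\label{eq:variation}
\sum_{(I,J)}|J|\,|w(J)-w(I)|\le6X_\lambda .
\end{equation}

Call $I$ \emph{near} $J$ if $|J|\le|I|\le8|J|$ and the distance between them is at most $10|J|$. Define
\[
\nu(J)=\sum_{I\text{ near }J}r(B(I))+\max_{I,I'\text{ near }J}|w(I)-w(I')| .
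\]
An interval is a successor of its dyadic parent, and so are its two neighbors of equal length. Hence any two intervals near $J$ are linked by $O(1)$ successor pairs, of length $\Theta(|J|)$ and at distance $O(|J|)$ from $J$. Each pair is used in this way by $O(1)$ intervals $J$. By \eqref{eq:variation},
\begin{equation}\label{eq:nu}
\sum_J|J|\,\nu(J)=O(X_\lambda).
\end{equation}

\paragraph{Step 2: The catalogue contains enough crossings.}
Let $I=J^*$. Consider the catalogue's flow from $\{f\le\inf5I\}$ to $\{f\ge\sup5I\}$, taken to be zero if either set is empty. Let $\varphi(J)$ be the total value of those of its paths that are crossings of $I$. We claim that
\begin{equation}\label{eq:phi}
w(J^*)-r(B(J^*))\le\varphi(J)\le w(J^*).
\end{equation}
The upper bound is immediate. For the lower bound, consider a flow path that shares an edge with some crossing of $I$. It has an interior vertex in $S(|I|)$. If it avoids $B(I)$, then walking from that vertex in both directions shows that it is itself a crossing. So the flow paths that share an edge with a crossing have total value at most $\varphi(J)+r(B(I))$. Replacing them by an optimal packing of crossings gives a feasible flow. The original flow was maximum, so $w(I)\le\varphi(J)+r(B(I))$.

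\paragraph{Step 3: A crossing stays accurate until it meets some $B(J)$.}
Let $Q$ be a path of the flow in Step 2 that is a crossing of $I$. Let $x\in S(R)$, where $R\le|I|$ and $p=f(x)\in5I$. Suppose that $Q$ avoids $B(J)$ for all intervals $J\ni p$ with $R<|J|\le|I|$. We claim that
\begin{equation}\label{eq:track}
d(x,A(Q))\le112R.
\end{equation}
For $y\in Q$, let $\rho(y)\le|I|$ be the least scale with $y\in S(\rho(y))$. We first show that
\begin{equation}\label{eq:rho}
|f(y)-p|\le10\rho(y)\quad\Longrightarrow\quad\rho(y)\le R.
\end{equation}
Suppose instead that $\rho=\rho(y)>R$. By (E), some vertex of $Q$ has a different label from $y$ at scale $\rho/2$. Walk toward it from $y$, and stop at the first edge with separation at least $\rho/2$. This edge starts at a vertex of $S(\rho)$ within $4\rho$ of $y$. It therefore lies in $B(J)$ for the interval $J\ni p$ of length $\rho$, a contradiction.

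Now choose an edge $yy'$ of $Q$ with $f(y)\le p\le f(y')$. Let $R'\le|I|$ be the least scale that is at least both $d(y,y')$ and $\rho(y)$. Then $y\in S(R')$ and $|f(y)-p|\le R'$. Suppose that $R'>R$. By \eqref{eq:rho} we have $R'\ne\rho(y)$, so $d(y,y')>R'/2$. This puts $yy'$ in $B(J)$ for the interval $J\ni p$ of length $R'$, again a contradiction. Hence $R'\le R$, and \eqref{eq:thread} gives $d(x,y)\le40R$.

If $y\in A(Q)$ we are done. Otherwise maximality provides $z\in A(Q)$ with $d(y,z)>8|f(y)-f(z)|$. Applying \eqref{eq:thread} at scale $R''=\max(R,\rho(z))$ gives $d(y,z)<72R''$ and $|f(y)-f(z)|<9R''$. So $|f(z)-p|\le10R''$, and \eqref{eq:rho} forces $R''=R$. This proves \eqref{eq:track}.

\paragraph{Step 4: The new labels.}
Let $|J|=R\le h$, and let $J^\pm=J\pm3R$. The sets $5J^-$, $J$ and $5J^+$ are consecutive, and their union is $11J$. Consider the graph on $S(R)$ formed by the edges of length at most $R$. By max-flow min-cut, it has a cut of weight $w(J^-)$ between the points on the two sides of $5J^-$, and likewise for $J^+$. Intersect the two sides facing $J$. This gives a set $W(J)$ with
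\[
S(R)\cap f^{-1}(J)\subseteq W(J)\subseteq S(R)\cap f^{-1}(11J).
\]
Edges longer than $R$ that leave $W(J)$ belong to $B(J)$. By \eqref{eq:phi}, the weight between $W(J)$ and $S(R)\setminus W(J)$ is at most
\begin{equation}\label{eq:cut}
w(J^-)+w(J^+)+r(B(J))\le2\varphi(J)+2\nu(J).
\end{equation}

A \emph{restart} at $J$ gives the points of $W(J)$ a label $(A,R)$. If $\varphi(J)=0$, then $A$ is a singleton in $W(J)$. Otherwise $A=A(Q_J)$, where $Q_J$ is one of the crossings counted by $\varphi(J)$, to be chosen in Step 5. In that case $W(J)\cup Q_J\subseteq S(4R)$, and its $f$-values span at most $28R$. In both cases \eqref{eq:thread} gives $\diam(W(J)\cup A)\le256R$, so the label is allowed at scale $R$.

At scale $h$, restart at every interval that meets $f(S(h))$. At each smaller scale $R$, restart at every interval $J$ of length $R$ that has a \emph{witness}. This is a point $x\in S(R)\cap f^{-1}(J)$ at distance more than $KR$ from the spine it held at scale $2R$. A point in several of the sets $W(J)$ follows the leftmost restart. All other points of $S(R)$ keep their labels. Doing this for every $\lambda$ produces a spine labeling from the catalogue.

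Suppose $\sep'(e)=R>\sep(e)$. Then both ends of $e$ lie in one set $S_\lambda(R)$, and the set $W(J)$ of some restart of length $R$ separates them. By \eqref{eq:budget}, \eqref{eq:nu} and \eqref{eq:cut}, it remains to choose the paths $Q_J$ so that
\[
Z:=\sum_{J\text{ restart}}|J|\,\varphi(J)=O(X_\lambda).
\]

\paragraph{Step 5: Restarts are cheap.}
For intervals $J\subseteq11J_0$ with $|J|<|J_0|$, define
\[
\Gamma(J,J_0)=\sum_{J'\supseteq J,\ |J'|<|J_0|}\nu(J'),\qquad
B(J,J_0)=\bigcup_{J'\supseteq J,\ |J'|\le4|J_0|}B(J').
\]
Let $J''\supseteq J$ have length $|J_0|/2$. The next three ancestors of $J''$ are near $J''$, and so is $J_0^*$. Consequently
\begin{equation}\label{eq:gamma}
r(B(J,J_0))\le\Gamma(J,J_0),\qquad \varphi(J)\le\varphi(J_0)+2\Gamma(J,J_0).
\end{equation}
For the second bound, compare $w$ from $J^*$ to $J$, then along the ancestors of $J$ up to $J''$, and then to $J_0^*$. Use \eqref{eq:phi} at both ends.

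Consider a restart $J_0$ with $\varphi(J_0)>0$. Call $J$ \emph{early} if $\Gamma(J,J_0)\le\varphi(J_0)/22$. Sample $Q$ from the crossings counted by $\varphi(J_0)$, in proportion to their flow values. Say that $Q$ \emph{spoils} $J$ if it uses an edge of $B(J,J_0)$. By the capacity constraints and \eqref{eq:gamma}, an early interval is spoiled with probability at most $1/22$.

If a real number lies in a spoiled early interval, then the smallest early interval containing it is spoiled. So the union of the spoiled early intervals has expected length at most $11|J_0|/22$. Choose $Q_{J_0}$ so that this length is at most $|J_0|/2$.

For each restart $J$ below scale $h$, fix a witness. Let $o(J)$ be the restart that issued the label held by this witness at scale $2|J|$. Then $J\subseteq11\,o(J)$ and $|J|<|o(J)|$. Moreover,
\begin{equation}\label{eq:between}
\text{no interval $J'\supsetneq J$ with $|J'|<|o(J)|$ is a restart,}
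\end{equation}
since such a restart would have relabeled the witness.

By \eqref{eq:between}, the restarts $J$ with $o(J)=J_0$ are pairwise disjoint. If $\varphi(J_0)>0$, each of them is spoiled by $Q_{J_0}$, by Step 3 with $I=J_0^*$. Separating the early ones from the others gives
\[
\sum_{o(J)=J_0}|J|\,\varphi(J_0)\le\tfrac12|J_0|\,\varphi(J_0)+22\sum_{o(J)=J_0}|J|\,\Gamma(J,J_0).
\]
This also holds when $\varphi(J_0)=0$. Restarts at scale $h$ have $\varphi=0$. So summing over $J_0$ and using \eqref{eq:gamma} yields
\[
Z\le\tfrac12Z+24\sum_J|J|\,\Gamma(J,o(J)).
\]
Finally, fix an interval $J'$. By \eqref{eq:between}, the restarts $J$ for which $\Gamma(J,o(J))$ contains the term $\nu(J')$ are disjoint subintervals of $J'$. The last sum is therefore at most $\sum_{J'}|J'|\nu(J')$. There are finitely many restarts, so $Z$ is finite, and \eqref{eq:nu} gives $Z=O(X_\lambda)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:structure}. The threads and restarts depend on an optimal tree, but they occur only in the analysis. The catalogue depends on $d$ and $r$ alone.

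\section{Spine Labeling and Rounding (SLR)}\label{sec:alg}

We now compute a good spine labeling. Let $\lambda=(A,h)$ range over pairs of a catalogue spine and a scale with $\diam A\le Kh$. Introduce variables $z_\lambda(x,R)\ge0$, and consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_{\{x,y\}}r(x,y)\sum_RR\sum_\lambda|z_\lambda(x,R)-z_\lambda(y,R)|\\
\text{subject to}\quad&\textstyle\sum_\lambda z_\lambda(x,R)=1\quad\text{for all }x,R,\\
&z_\lambda(x,R)=0\quad\text{if }R>h\text{ or }d(x,A)>KR,\\
&z_\lambda(x,R)\le z_\lambda(x,2R)\quad\text{if }R<h.
\end{aligned}
\end{equation}
Every spine labeling from the catalogue gives a solution of value at most $4\cost_r(\sep)$. So the optimum is at most $4\Lambda(r)$.

The scales cannot be rounded independently, because a point may join a label only at its top. Define the set of \emph{tickets}
\[
\Omega(x,R)=\{(\lambda,\theta):0<\theta\le z_\lambda(x,R)\},
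\]
which has total measure $1$. Its \emph{new} part consists of the tickets with $h(\lambda)=R$, and the rest is its \emph{old} part. By \eqref{eq:lp}, the old part is contained in $\Omega(x,2R)$.

\begin{algorithm}[h]
\caption{\textsc{SLR}}
\begin{algorithmic}[1]
\REQUIRE Metric space $(V,d)$, weights $r$
\ENSURE A spanning tree on $V$
\STATE Compute the catalogue and an optimal solution $z$ of \eqref{eq:lp}
\FOR{$R=H,H/2,\dots,1$}
\STATE Draw a fresh sequence of independent uniform pairs $(\lambda,\theta)$, with $\theta\in(0,1]$
\FOR{each $x\in V$ that holds no ticket in $\Omega(x,R)$}
\STATE Set the ticket of $x$ to the first pair of the sequence in the new part of $\Omega(x,R)$
\ENDFOR
\STATE For each $x$, let $\ell_R(x)$ be the label on its ticket
\ENDFOR
\RETURN the tree given by Lemma~\ref{lem:tree}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Rounding]\label{lem:round}
\textsc{SLR} produces a spine labeling such that, for all $x,y$,
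\[
\E\sep(x,y)\le\sum_RR\sum_\lambda|z_\lambda(x,R)-z_\lambda(y,R)|.
\]
\end{lemma}

\begin{proof}
We show by induction that the ticket of $x$ at scale $R$ is uniform on $\Omega(x,R)$. This is clear at scale $H$. At a smaller scale, kept tickets cover the old part with density $1$. The probability of needing a ticket therefore equals the measure $\mu_x$ of the new part, and the replacement is uniform there. Labels are joined only at their tops, so the result is a spine labeling.

Let $\Delta_{\rm old}$ and $\Delta_{\rm new}$ be the measures of the symmetric differences of the old parts and of the new parts for $x$ and $y$ at scale $R$. Their tickets can differ for the first time at this scale in two ways.

First, exactly one of them may keep their common ticket. This has probability at most $\Delta_{\rm old}$. Second, both may need a ticket, which has probability at most $\mu_x$. They then receive different tickets only if the first pair in the union of their new parts lies in the symmetric difference. This has conditional probability at most $\Delta_{\rm new}/\mu_x$.

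The total is at most $\Delta_{\rm old}+\Delta_{\rm new}=\sum_\lambda|z_\lambda(x,R)-z_\lambda(y,R)|$. The separation is at most the first scale at which the tickets differ, and the lemma follows.
\end{proof}

\paragraph{Runtime of SLR.}
The catalogue and the linear program have polynomial size. The values of $z$ divide the tickets into polynomially many cells, and only the cell of a ticket matters. To skip useless draws, sample from the union of the new parts of the points that are still waiting. Each scale then needs at most $n$ draws.

\begin{theorem}[Communication Trees]\label{thm:ocst}
For every metric and all nonnegative weights $r$, \textsc{SLR} returns in polynomial time a spanning tree of expected cost $O(\log\log n)\cdot\OPT(r)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tree} and~\ref{lem:round}, the expected cost is $O(\cost_r(d)+\Lambda(r))=O(\Lambda(r))$. Apply Theorem~\ref{thm:structure}.
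\end{proof}

We pass from one weighted average to individual guarantees by multiplicative weights, as in \cite{ccggp}.

\begin{theorem}[Near Optimal Individual Fairness]\label{thm:fair}
Given $(V,d)$ and $r_1,\dots,r_q$, a randomized polynomial time algorithm finds, with high probability, a list of $q^2$ spanning trees such that a uniformly random tree $t$ from the list satisfies
\[
\E\cost_{r_j}(t)\le O(\log\log n)\cdot\alpha^\star\qquad\text{for every }j.
\]
\end{theorem}

\begin{proof}
Repeat \textsc{SLR} and keep the cheapest tree. By Markov's inequality, this gives an oracle with ratio $\tau=O(\log\log n)$ and exponentially small failure probability. Assume that all calls succeed.

Start with the guess $\gamma=\max_j\cost_{r_j}(d)$. Then $\gamma\le\alpha^\star\le n\gamma$, since a minimum spanning tree stretches no pair by more than $n$. Set $\eta=1/(2q\gamma)$ and $y_1=\dots=y_q=1$. In each of $q^2$ rounds, put $p_j=y_j/\sum_iy_i$ and call the oracle on
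\[
r=\sum_j(p_j+1/q)\,r_j .
\]
Averaging over a near optimal distribution shows that $\OPT(r)\le2\alpha^\star$. If the returned tree $t$ costs more than $2\gamma$, then $\gamma<\tau\alpha^\star$, and we double $\gamma$ and start over. This happens $O(\log n)$ times, and always $\gamma\le2\tau\alpha^\star$. Otherwise we multiply each $y_j$ by $1+\eta\cost_{r_j}(t)$.

In a completed run, every round has $\eta\cost_{r_j}(t)\le1$, and it multiplies $\sum_jy_j$ by at most $1+1/q$. Since $1+u\ge2^u$ on $[0,1]$, the returned trees satisfy
\[
\eta\sum_t\cost_{r_j}(t)\le\log_2(qe^{q})\le3q .
\]
The average of $\cost_{r_j}(t)$ over the $q^2$ trees is therefore at most $6\gamma\le12\tau\alpha^\star$.
\end{proof}

\section{Conclusion and Future Work}

The least expected slack of a tree representation can be approximated within $O(\log\log n)$ for every metric and every set of protected pairs. In particular, if a metric embeds into random trees with constant distortion, an embedding of distortion $O(\log\log n)$ can be found in polynomial time.

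We do not know whether a constant factor is possible. Our only nonconstant loss comes from the number of heavy paths on a root path in Lemma~\ref{lem:threads}, so a catalogue of branching spines is a natural next step. Two other directions are to restrict the tree to the edges of a given graph, and to reduce the catalogue to a size suitable for experiments.

\begin{thebibliography}{99}

\bibitem{afgn} I.~Abraham, A.~Filtser, A.~Gupta, and O.~Neiman. Metric embedding via shortest path decompositions. In \emph{STOC}, 2018.

\bibitem{an} I.~Abraham and O.~Neiman. Using petal-decompositions to build a low stretch spanning tree. In \emph{STOC}, 2012.

\bibitem{akpw} N.~Alon, R.~M. Karp, D.~Peleg, and D.~West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM Journal on Computing}, 24(1):78--100, 1995.

\bibitem{bis} M.~B\u{a}doiu, P.~Indyk, and A.~Sidiropoulos. Approximation algorithms for embedding general metrics into trees. In \emph{SODA}, 2007.

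\bibitem{bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.

\bibitem{deberg} S.~de Berg, J.~Conradi, P.~Kramer, A.~Nusser, and S.~Wong. A sublinear approximation algorithm for minimum dilation trees in the plane. arXiv:2609.08990, 2026.

\bibitem{ccggp} M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin. Approximating a finite metric by a small number of tree metrics. In \emph{FOCS}, 1998.

\bibitem{cdkpt} V.~Cohen-Addad, D.~Das, E.~Kipouridis, N.~Parotsidis, and M.~Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In \emph{FOCS}, 2021.

\bibitem{dwork} C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold, and R.~Zemel. Fairness through awareness. In \emph{ITCS}, 2012.

\bibitem{frt} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences}, 69:485--497, 2004.

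\bibitem{fkw} M.~Farach, S.~Kannan, and T.~Warnow. A robust model for finding optimal evolutionary trees. \emph{Algorithmica}, 13:155--179, 1995.

\bibitem{gupta} A.~Gupta. Steiner points in tree metrics don't (really) help. In \emph{SODA}, 2001.

\bibitem{haj} M.~Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.

\bibitem{hu} T.~C. Hu. Optimum communication spanning trees. \emph{SIAM Journal on Computing}, 3(3):188--195, 1974.

\bibitem{johnson} S.~C. Johnson. Hierarchical clustering schemes. \emph{Psychometrika}, 32(3):241--254, 1967.

\bibitem{jones} P.~W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Inventiones Mathematicae}, 102:1--15, 1990.

\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5):616--639, 2002.

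\bibitem{kr} R.~Krauthgamer and T.~Roughgarden. Metric clustering via consistent labeling. \emph{Theory of Computing}, 7:49--74, 2011.

\bibitem{mv} S.~Mahabadi and A.~Vakilian. Individual fairness for $k$-clustering. In \emph{ICML}, 2020.

\bibitem{md} B.~Maity and S.~Das. Individual fairness in hierarchical clustering. arXiv:2608.25586, 2026.

\bibitem{mst} K.~Munagala, G.~S. Sankar, and E.~Taylor. Probabilistic metric embedding via metric labeling. In \emph{APPROX/RANDOM}, 2023.

\bibitem{pr} D.~Peleg and E.~Reshef. Deterministic polylog approximation for minimum communication spanning trees. In \emph{ICALP}, 1998.

\bibitem{st} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.

\bibitem{wu} B.~Y. Wu, G.~Lancia, V.~Bafna, K.-M. Chao, R.~Ravi, and C.~Y. Tang. A polynomial-time approximation scheme for minimum routing cost spanning trees. \emph{SIAM Journal on Computing}, 29(3):761--778, 2000.

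\end{thebibliography}

\end{document}
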